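# Information Leakage as a Source of Congestion in the *El Farol* Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bell, Sethares and Bucklew found that a habit formation algorithm coordinates the patrons of *El Farol* when only those present observe the attendance, and fails when everyone does. This paper asks how well the secret must be kept. Each absent agent hears the attendance with probability $\epsilon$, and the algorithm is studied in its small stepsize limit. We then let the population $M$ and the capacity $\mathcal N$ grow in proportion, with $\epsilon\to0$ and with initial attendance probabilities drawn independently from a continuous positive density. The outcome is governed by $\lambda=(M-\mathcal N)\,\epsilon\log(1/\epsilon)$. With high probability, the number of seats that never acquire a regular patron is one if $\lambda\to0$ and is asymptotic to $\lambda$ if $\lambda\to\infty$. In between it has an explicit limit law that does not depend on the density, and the chance that it equals one is given by Kolmogorov's distribution. If the bar starts undercrowded, the limiting frequency of crowded nights rises from $0$ to $1/2$ as $\epsilon$ crosses the order $1/(M\log M)$.

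## 1 Introduction

Users of a shared resource usually learn about congestion by experiencing it. Those who stay away learn little, but rarely nothing: a colleague mentions that the server was fast, or a status page is read by someone who did not log on. A decentralized scheme that relies on the ignorance of non-users is useful only if it tolerates some of this leakage.

Arthur's *El Farol* problem [1] is a standard setting for such questions. Each night $M$ agents decide whether to visit a bar with room for $\mathcal N$. Building on [2], Bell, Sethares and Bucklew [3] let each agent raise its probability of attending after an uncrowded night and lower it after a crowded one. With "partial information," only those who attend adapt, and the population separates into regulars and agents who stay away. With "full information," everyone adapts, and attendance continues to fluctuate. They conclude that the information structure decides whether coordination succeeds.

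### 1.1 Overview

We study the information structures between these two, using the ordinary differential equation (ODE) that describes the algorithm for small stepsizes. With a leak, this ODE has many stable steady states of different efficiency, so a stability analysis cannot predict the outcome. The main result, Theorem 4.2, determines how many regulars a large, randomly initialized population ends up with. The same method shows that even without a leak the last seat is almost always empty, which corrects a conclusion of [3].

### 1.2 How much may absent agents hear?

An agent who attends adds one to the crowd that it observes, and an agent who stays home does not. Leaked news is therefore more favorable than first-hand news, and it draws absent agents back. Their visits take up the room that other agents need in order to become regulars.

A very small leak is enough. If each absent agent hears the attendance with probability $\epsilon$, then in the regime of Section 4 congestion returns when $\epsilon$ is of order $1/(M\log M)$. At that level, on most nights no absent agent hears anything.

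### 1.3 Other Approaches to Information and Sorting

Duffy and Hopkins [7] show that standard learning rules sort the players of a market entry game into entrants and non-entrants, and they compare information treatments experimentally. Perepelitsa [13] and Bou Dagher, Perepelitsa and Zatorska [5] study sorting in large populations through a kinetic equation. Polenakis et al. [14] consider partial observability, with absent agents observing nothing. Giving a fractional weight to the outcomes of actions not taken is an idea of Camerer and Ho [6].

Closest in spirit is the work of Marsili, Challet and Zecchina [9]. Using methods of statistical physics, they interpolate between minority game players who ignore their own effect on the aggregate and players who account for it, and they find that a very small change can have a large effect. Their learning rule and their parameter differ from ours.

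The reduction in Section 5.4.1 adapts the method of Watanabe and Strogatz [17] and Marvel, Mirollo and Strogatz [10] for identical Riccati equations with a common input. For related globally coupled bistable systems, Park and Pego [12] study whether solutions converge, and Mizuguchi and Sano [11] examine numerically which cluster sizes are selected. We know of no earlier work that obtains the leakage threshold or the limit laws below.

## 2 Efficiency in the *El Farol* Game

Let $\mathcal N$ be a positive integer and let $n=M-\mathcal N\ge2$. Under a mixed strategy profile $p\in[0,1]^M$, the attendance is $N=\sum_i x_i$, where the $x_i$ are independent Bernoulli variables with means $p_i$. Write

$$m=\mathcal N-\sum_i p_i,\qquad \chi(p)=\Pr(N>\mathcal N)$$

for the expected spare capacity and the frequency of crowded nights. The profiles with $\mathcal N$ ones and $n$ zeroes are the *efficient equilibria*: the bar is always full and never crowded.

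## 3 A Learning Rule with Leakage

On night $k$, let $h_i(k)=1$ if agent $i$ attends. Otherwise let $h_i(k)$ be $1$ with probability $\epsilon$ and $0$ with probability $1-\epsilon$, independently of everything else. With stepsize $\mu$, the algorithm is

$$p^\mu_i(k+1)=\Pi\big[p^\mu_i(k)-\mu\,(N(k)-\mathcal N)\,h_i(k)\big],\tag{1}$$

where $\Pi$ clips to $[0,1]$. The cases $\epsilon=0$ and $\epsilon=1$ are the partial and full information algorithms of [3].

Assume $\epsilon<1$, and set $\eta=\epsilon/(1-\epsilon)$ and $g=\eta(1+\eta)$. At the profile $p$,

$$\mathbb E\{(N-\mathcal N)h_i\}=-\epsilon m+(1-\epsilon)\,p_i(1-p_i-m).$$

On the time scale $t=(1-\epsilon)\mu k$, the associated ODE is therefore

$$\dot p_i=G(p_i,m),\qquad G(u,m)=(u+\eta)m-u(1-u),\tag{2}$$

with $\dot p_i$ set to zero whenever it points out of $[0,1]$. Section 5.3 justifies this approximation.

For $u\in[0,1]$ we have $G\le0$ when $m\le0$ and $G\ge0$ when $m\ge1$. Hence the sets $\{m\ge0\}$ and $\{m\le1\}$ are forward invariant. On the first of them, a coordinate that reaches one stays there.

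Call agent $i$ a *regular* if $p_i(t)=1$ for all large $t$, and let

$$J=\mathcal N-(\text{number of regulars})$$

be the number of seats without a regular.

## 4 Generic Behavior of the Algorithm

For $\epsilon>0$, let $f(u)=u(1-u)/(u+\eta)$. For $1\le j\le\mathcal N$, a state has *type $j$* if $\mathcal N-j$ coordinates equal one and the other $n+j$ equal $q_j$, the unique root in $(0,1)$ of

$$f(q)+(n+j)q=j.\tag{3}$$

**Theorem 4.1.** *Let $0<\epsilon<1$. Every solution of (2) converges to a steady state. A state of type $j$ is asymptotically stable if $j<1+(n-1)\sqrt\epsilon$. For almost every $p(0)$ with $m(0)>0$, the limit has type $J$, with $1\le J\le1+(n-1)\sqrt\epsilon$. In particular, the efficient equilibria are unstable.*

To find which type is selected, we use the following assumption.

**(R)** $M\to\infty$ and $\mathcal N/M\to\alpha\in(0,1)$. The $p_i(0)$ are independent with a fixed density on $(0,1)$. This density is continuous and positive near a point $\xi\in(0,1)$ with $\Pr(p_i(0)>\xi)=\alpha$.

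Let $E_k$, $k\in\mathbb Z$, be independent exponential variables of mean one, and define

$$\lambda=n\,\epsilon\log(1/\epsilon),\qquad T_j=\sum_{k\ge j}\frac{E_k}{k^2}\quad(j\ge1).$$

**Theorem 4.2.** *Assume (R), let $0<\epsilon=\epsilon_M\to0$, and suppose $\lambda\to\lambda_*\in[0,\infty]$.*

1. *If $\lambda_*=0$, then $\Pr(J=1)\to1$.*
2. *If $0<\lambda_*<\infty$, then $\Pr(J\le j)\to\Pr(T_j<1/\lambda_*)$ for every $j\ge1$. In particular,*
$$\Pr(J=1)\to\sum_{l=-\infty}^{\infty}(-1)^l e^{-l^2/\lambda_*}.$$
3. *If $\lambda_*=\infty$, then $J/\lambda\to1$ in probability.*

The series is the classical expression for $\Pr(T_1<1/\lambda_*)$, and equals Kolmogorov's distribution function at $(2\lambda_*)^{-1/2}$; see [4]. The limit of $J-1$ is the state at time $1/\lambda_*$ of a death process that starts at infinity and jumps from $k$ to $k-1$ at rate $k^2$. Up to a rescaling of time, this process counts the lines of descent in Kingman's coalescent with mutation parameter one [16].

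Thus stable states can lack about $n\sqrt\epsilon$ regulars, but a random population loses only about $n\epsilon\log(1/\epsilon)$. This smaller loss still brings congestion back.

**Corollary 4.3.** *In Theorem 4.2, suppose also that $\mathbb E\,p_i(0)<\alpha$. With probability tending to one, the limit $p^\infty$ of (2) is an asymptotically stable state of type $J$. If $\lambda_*<\infty$, then*

$$\chi(p^\infty)-\pi(J-1)\to0\ \text{ in probability},\qquad \pi(k)=\Pr(\mathrm{Poisson}(k)\ge k+2).$$

*In particular, $\chi(p^\infty)\to0$ in probability if $\lambda_*=0$. If $\lambda_*=\infty$, then $\chi(p^\infty)\to1/2$ and the variance of attendance is asymptotic to $\lambda$, both in probability.*

One seat lacks a regular even when nothing leaks.

**Theorem 4.4.** *Assume (R) and let $\epsilon=0$. With probability tending to one, the solution of (2) converges to a state with $\mathcal N-1$ ones, $n$ zeroes and one coordinate $p_{\rm last}\in(0,1)$. Moreover, $\log(1/p_{\rm last})/\log M$ converges in distribution to an exponential variable of mean one.*

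The steady state calculation in [3] considers only states with $m=0$, and so misses these limits. They are known as equilibria of market entry games with integer capacity [7]. The last agent finds exactly $\mathcal N$ people on every visit and has no reason to adapt.

## 5 Analysis of the Adaptive Solution

Sections 5.1 and 5.2 prove Theorem 4.1. Section 5.3 relates the ODE to the algorithm, and Section 5.4 proves the large population results.

### 5.1 Steady States of the Algorithm

Let $\epsilon>0$. Then

$$G(u,m)=(u+\eta)(m-f(u)),\qquad f'(u)=\frac{g}{(u+\eta)^2}-1.$$

So $f$ is strictly concave, with its maximum at $\bar q=\sqrt\epsilon/(1+\sqrt\epsilon)$, where $f(\bar q)=1-2\bar q$. The left side of (3) is concave, is below $j$ at $q=0$, and is above $j$ at $q=1$. Hence $q_j$ is unique. Evaluating (3) at $\bar q$ shows that

$$q_j-\bar q\ \text{ has the sign of }\ j-1-(n-1)\sqrt\epsilon.\tag{4}$$

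A steady state cannot have $m<0$, since all its coordinates would then be zero. If $m=0$, it is an efficient equilibrium. If $m>0$, it has no zeroes and has $\mathcal N-j$ ones for some $j\ge1$. Its other $n+j\ge3$ coordinates are roots of the quadratic $G(\cdot,m)$.

If these coordinates are equal, the state has type $j$. Otherwise they take two values $a<b$, with multiplicities $l$ and $r$, and

$$a+b=1-m,\qquad (a+\eta)(b+\eta)=g.\tag{5}$$

Since $m=j-la-rb$, we get $(l-1)a+(r-1)b=j-1$. This line meets the hyperbola in (5) at most twice. Thus there are finitely many steady states.

### 5.2 A Global Cost Function

Define

$$\Phi(p)=\tfrac12m^2+\sum_i\int_0^{p_i}f(u)\,du.$$

Then $G(p_i,m)=-(p_i+\eta)\,\partial_i\Phi$. With or without clipping, $\dot\Phi=-\sum_i\dot p_i^2/(p_i+\eta)$. By LaSalle's principle, the limit set of a solution is a connected set of steady states, and so is a single point.

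On any set of coordinates, the Hessian of $\Phi$ is the quadratic form

$$\Big(\sum_i y_i\Big)^2+\sum_i f'(p_i)\,y_i^2.\tag{6}$$

Consider a state of type $j$ with $q_j<\bar q$. At the coordinates equal to one, $\partial_i\Phi=-m<0$. On the others, (6) is positive definite. The state is therefore a strict local minimum of $\Phi$ on the cube. It is also an isolated steady state, so it is asymptotically stable.

For the almost everywhere statement, call a starting point *bad* unless its limit has some type $j$ with $q_j\le\bar q$. For a set $I$ of fewer than $\mathcal N$ agents, let $F_I$ consist of the states with $m>0$, with $p_i=1$ on $I$, and with the remaining "free" coordinates in $(0,1)$. We show by downward induction on $|I|$ that the bad points are null in $F_I$.

*Solutions that remain in $F_I$.* These solve a polynomial ODE in at least three free coordinates and converge to one of finitely many zeroes. At a bad limit, (6) has a negative direction:

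- If all free coordinates equal $q_j>\bar q$, take $y=(1,-1)$ on two of them.
- Otherwise they take two values $a<\bar q<b$ satisfying (5), possibly $a=0$ and $b=1$. If $b$ occurs twice, take $y=(1,-1)$ there.
- If $b$ occurs once, let $\rho=(a+\eta)/(b+\eta)\in(0,1)$. Then $f'(b)=\rho-1$ and $f'(a)=1/\rho-1$. On three coordinates with values $(b,a,a)$, the vector $y=(1,-\rho/2,-\rho/2)$ gives (6) the value $-\rho(1-\rho)/2$.

The Jacobian is $-\mathrm{diag}(p_i+\eta)$ times the Hessian, so it has a positive eigenvalue. By the center-stable manifold theorem [15], the points that converge to such a zero of a smooth vector field form a null set.

*Solutions that leave $F_I$.* We have $\dot m\ge-M(1+\eta)m$ and $\dot p_i\ge-p_i$, so a solution can leave only when a free coordinate reaches one. This is impossible if $|I|=\mathcal N-1$. Otherwise the coordinate arrives with speed $(1+\eta)m>0$. The hitting map to the hyperplane $p_i=1$ is then locally a submersion, so preimages of null sets are null. The bad arrival points lie in lower dimensional faces or in the bad subset of $F_{I\cup\{i\}}$, which is null by induction.

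Now take $I=\emptyset$ and use (4). Since $m>0$ at a state of type $j$, coordinates that tend to one reach it in finite time, and so $j=J$. Finally, every neighborhood of an efficient equilibrium contains starting points that are not bad, which proves instability. This proves Theorem 4.1. ∎

### 5.3 Weak Convergence

The following standard argument connects (1) and (2), including the clipping.

**Proposition 5.1.** *Fix $M$, $\mathcal N$, $\epsilon<1$ and $\delta>0$, and start (1) and (2) at the same point.*

*(a) For each $\tau>0$ there is $\zeta>0$ such that, for all small $\mu$ and all starting points,*

$$\Pr\Big(\max_{k\le\tau/\mu}|p^\mu(k)-p((1-\epsilon)\mu k)|>\delta\Big)\le e^{-\zeta/\mu}.$$

*(b) Suppose $p(t)$ converges to an asymptotically stable state $p^\infty$. There are $\tau,\zeta>0$ such that, for small $\mu$, with probability at least $1-e^{-\zeta/\mu}$ we have $|p^\mu(k)-p^\infty|\le\delta$ for all $\tau/\mu\le k\le e^{\zeta/\mu}$.*

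*Proof.* The Skorokhod reflection map on $[0,1]$ is Lipschitz in the uniform norm [8]. Applied coordinatewise to the accumulated increments, it produces (1). Applied to $p_i(0)+\int G(p_i,m)\,dt$, it produces (2), which is therefore well posed. The increments in (1) differ from their conditional means by martingale differences bounded by $2M\mu$. Azuma's maximal inequality and Gronwall's inequality give (a).

For (b), choose $\delta'<\delta$ so that solutions starting within $\delta'$ of $p^\infty$ stay within $\delta/2$ and converge uniformly. Choose $\tau$ so that these solutions and the given one are within $\delta'/2$ from time $(1-\epsilon)\tau/2$ on. Apply (a), with tolerance $\delta'/2$, to successive blocks of $\lfloor\tau/\mu\rfloor$ steps. A union bound gives (b) with a smaller $\zeta$. ∎

### 5.4 Convergence in a Large Population

#### 5.4.1 Reduction to Three Variables

Order the agents so that $1>p_1(0)\ge\dots\ge p_M(0)\ge0$, and suppose $p_{\mathcal N+1}(0)>0$. The ODE preserves this order. For a scale $\beta>0$, give agent $i$ the label

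$$v_i=\beta\Big(\frac1{p_i(0)}-\frac1{p_{\mathcal N}(0)}\Big)\in(-\infty,\infty].$$

Given $m(t)$, define $c$, $w$ and $\sigma$ by

$$\dot c=G(c,m),\qquad \dot w=(2c+m-1)w,\qquad \dot\sigma=-w,\tag{7}$$

with $c(0)=0$, $w(0)=\beta$ and $\sigma(0)=\beta/p_{\mathcal N}(0)$. Since

$$G(c+d,m)=G(c,m)+(2c+m-1)d+d^2,$$

the function $c+w/(v_i+\sigma)$ solves the unclipped equation $\dot u=G(u,m)$ from $p_i(0)$, as long as $v_i+\sigma>0$.

**Lemma 5.2.** *If $m(0)\ge0$, then for all $t$,*

$$p_i=c+\min\Big\{1-c,\ \frac{w}{(v_i+\sigma)^+}\Big\},\tag{8}$$

*where $w/0=\infty$. Also $0\le c\le\mathcal N/M$, $p_{\mathcal N}<1$ and $0<w<\sigma$. As $t\to\infty$, $w\to0$ and $\sigma$ decreases to a limit $\sigma_\infty\ge0$. Agent $i$ is a regular if $v_i<-\sigma_\infty$, and is not a regular if $v_i>-\sigma_\infty$.*

*Proof.* Since $m\ge0$, there is no clipping at zero, and comparison gives $0\le c\le p_M\le\mathcal N/M$. An unclipped solution that reaches one stays at or above one for as long as it exists. If it blows up, then $v_i+\sigma\le0$ from that time on. This gives (8).

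If $p_{\mathcal N}=1$, then $m\le-p_{\mathcal N+1}<0$, which is impossible. Hence $p_{\mathcal N}<1$, and (8) gives $w<\sigma$. So $w$ is integrable and has bounded derivative, which implies $w\to0$. The last claim follows from (8). ∎

For $\epsilon>0$ and a constant $L>0$, define

$$z=c+\eta,\qquad R=nz+Lw,\qquad X=\frac{nz}{R}.$$

With $L$ as chosen below, $R$ measures the attendance of agents who are not yet regulars, and $X$ is the share of it due to the leak. By Lemma 5.2, $0<X<1$ and $X\to1$ as $t\to\infty$.

From (7) we get $\dot zw-z\dot w=(g-z^2)w$, in which $m$ has cancelled. Using the decreasing variable $\sigma$ as a clock gives the exact identity

$$\frac{dX}{d\sigma}=-\frac{nL\,(g-z^2)}{R^2}.\tag{9}$$

We will estimate $R$ as a function of $\sigma$ and find where $X$ reaches one. This locates $\sigma_\infty$, and hence $J$.

#### 5.4.2 The Initial Conditions

Assume (R) and $\epsilon\to0$, allowing $\epsilon=0$. Let $Q$ be the quantile function of the reciprocal of a draw from the initial density. It is continuously differentiable near $\alpha$, with $Q'(\alpha)>0$. Using exponential spacings, we realize the ordered initial conditions for all $M$ on one probability space:

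$$\frac1{p_i(0)}=Q(U_i),\qquad U_i=\frac{\sum_{l=1}^{i}E_{\mathcal N-l}}{\sum_{l=1}^{M+1}E_{\mathcal N-l}}.$$

Take $\beta=M/Q'(\alpha)$. Apply the strong law of large numbers to $(E_k)_{k\ge0}$ and to $(E_k)_{k<0}$. The denominator above is asymptotic to $M$, we have $U_{\mathcal N}\to\alpha$, and almost surely the following hold.

- **(A)** $\beta\asymp M$ and $\sigma(0)\asymp M$.
- **(B)** For each $\delta>0$ there are $B,\kappa>0$ such that $|v_{\mathcal N+k}-k|\le\delta|k|+B$ for $|k|\le\kappa M$ and all large $M$.
- **(C)** $v_{\mathcal N-k}-v_{\mathcal N-k-1}\to E_k>0$ for each fixed integer $k$.

We fix such a realization, with $T_1<\infty$. The argument is now deterministic, and constants may depend on the realization.

Two consequences will be used. Let $D(v)=\#\{i:v_i\le v\}-\mathcal N$. By (B), for each $\delta>0$ there are $B,\kappa>0$ such that, for large $M$,

$$|D(v)-v|\le\delta|v|+B\qquad(|v|\le\kappa M).\tag{10}$$

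Also, uniformly for $s$ in bounded subsets of $[0,\infty)$,

$$\sum_{i>\mathcal N}\frac1{v_i+s}\sim\log M.\tag{11}$$

Indeed, any fixed number of initial terms contributes $O(1)$ by (C). By (B), the terms with $i-\mathcal N>\kappa M$ contribute $O(1)$, and the rest contribute $(1+O(\delta))\log M$.

**Reduction to $m(0)\ge0$.** Suppose $m(0)<0$. While $m<0$, all coordinates are nonincreasing. This cannot last forever, since the limit would have a coordinate in $(0,1)$ at which $G<0$. Let $t_1$ be the first time that $m=0$.

On $[0,t_1]$ we have $-\eta\le c\le0$, because $G(-\eta,m)=g\ge0\ge G(0,m)$. Hence $w\le\beta$. No unclipped solution blows up, so $v_1+\sigma>0$, and

$$p_i=\Big(c+\frac w{v_i+\sigma}\Big)^+.$$

Apply (B) with $\delta=1/4$ and put $k_0=\lfloor\kappa M\rfloor$. Since $\sigma>-v_{\mathcal N-k_0}$, for large $M$ we have $v_i+\sigma\ge k_0/10$ whenever $i\ge\mathcal N-k_0/2$. At time $t_1$, therefore,

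$$\mathcal N=\sum_ip_i\le\mathcal N-\frac{k_0}2+\frac{10Mw}{k_0},$$

and so $w(t_1)\asymp M$.

For $|i-\mathcal N|\le k_0/2$ it follows that $p_i(t_1)\asymp1$ and $1/p_i(t_1)=\psi(v_i)$, where $\psi(v)=(c+w/(v+\sigma))^{-1}$. Uniformly on this range,

$$\psi'(v)=\frac{w}{(w+c(v+\sigma))^2}=\frac{1+o(1)}w.$$

Restarting at $t_1$ with $\beta=w(t_1)$ multiplies these labels by $1+o(1)$, and so preserves (A)–(C). We may thus assume $m(0)\ge0$.

#### 5.4.3 Counting the Seats

Let $t_0$ be the first time that $m\le1$. On $[0,t_0]$ both $w$ and the $p_i$ are nondecreasing. Hence $t_0<\infty$, and $\sigma>w\ge\beta$ on that interval. From $t_0$ on, $0\le m\le1$.

In the setting of Theorem 4.2, choose

$$\Lambda=\max(\lambda,1),\qquad L=\log(M/\Lambda).$$

Then $\Lambda=o(M)$, $L\to\infty$ and $n\eta=o(\lambda)$. If $\lambda_*>0$, then $L\sim\log(1/\epsilon)$, so $ngL\sim\lambda$. If $\lambda_*=0$, then eventually $L=\log M\le\log(1/\epsilon)$, so $ngL\to0$.

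The minimum in (8) equals $\int_0^{1-c}\mathbf 1\{v_i\le w/u-\sigma\}\,du$. Summing over $i$ gives

$$nc+\int_0^{1-c}D(w/u-\sigma)\,du=-m.\tag{12}$$

**Lemma 5.3.** *There are $\nu,A_0>0$ such that, for large $M$, $R\ge\nu\sigma$ whenever $\sigma\ge A_0\Lambda$. If $\lambda\to\infty$, then for each fixed $A>1$, $R/\sigma\to1$ uniformly over the times at which $\lambda/2\le\sigma\le A\lambda$.*

*Proof.* Consider any subsequence of $M$, with one time chosen for each $M$.

*Case 1: $\sigma\to\infty$, $\sigma=o(M)$ and $\sigma\ge\Lambda/2$.* Then $t>t_0$ and $w=o(M)$. Since $D$ is nondecreasing and $D(-\sigma)\le0$, (12) gives $nc\le-D(-\sigma)=o(M)$. So $c\to0$.

Fix $\delta$, and split the integral in (12) at $u_0=w/(\kappa M)$. The part below $u_0$ is at most $w/\kappa$ in absolute value, because $|D|\le M$. Above $u_0$ the estimate (10) applies. The integral thus differs from $w\log(M/w)-\sigma$ by at most $(\delta+o(1))(w\log(M/w)+\sigma)$. Since $\delta$ is arbitrary, $c\ge0$ and $0\le m\le1$,

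$$nc+w\log(M/w)\sim\sigma.$$

Now $w\log(M/w)=Lw+w\log(\Lambda/w)$. The inequality $\log y\le y$ gives

$$w\log(\Lambda/w)\le w\log L+\Lambda/L=o(Lw+\sigma).$$

Hence $R\ge(1-o(1))\sigma$. If also $\sigma\le A\Lambda$, then $w\log(\Lambda/w)\ge-w\log A$. As $n\eta=o(\sigma)$, we get $R\sim\sigma$. This proves the second claim.

*Case 2: $\sigma\asymp M$.* Suppose $R=o(M)$. Then $c\to0$ and $w=o(M)$, so $t>t_0$. The integrand in (12) is at most $M$ everywhere, and at most $D(-\sigma/2)$ for $u\ge2w/\sigma$. By (10) and monotonicity, the integral is below a fixed negative multiple of $M$. But it equals $-m-nc=o(M)$, a contradiction.

If the first claim failed, there would be a sequence with $\sigma/\Lambda\to\infty$ and $R/\sigma\to0$. A further subsequence would fall under Case 1 or Case 2, and neither allows this. ∎

Note that $X(0)\le n\eta/(L\beta)\to0$. Fix $A\ge A_0$. By (9) and Lemma 5.3, as long as $\sigma\ge A\Lambda$,

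$$X\le X(0)+\frac{ngL}{\nu^2A\Lambda}\le\frac1{\nu^2A}+o(1).\tag{13}$$

Since $X\to1$ as $t\to\infty$, for every large fixed $A$ and large $M$ the clock $\sigma$ reaches $A\Lambda$. It does so at a time $t_A>t_0$, and (13) holds at that time.

#### 5.4.4 Algorithm with a Large Leak

Suppose $\lambda\to\infty$. While $\lambda/2\le\sigma\le A\lambda$, Lemma 5.3 gives $z\le R/n=O(\epsilon\log(1/\epsilon))$, so $z^2=o(g)$. Integrating (9) yields, uniformly on this range,

$$X=X(t_A)+\frac\lambda\sigma-\frac1A+o(1).$$

Because $X<1$, the clock never reaches $\lambda/2$. Letting $t\to\infty$ and using (13) gives $\lambda/\sigma_\infty=1+O(1/A)+o(1)$. Since $A$ is arbitrary, $\sigma_\infty\sim\lambda$. Lemma 5.2 and (B) now give $J\sim\lambda$, which is part 3 of Theorem 4.2.

#### 5.4.5 Algorithm with a Small Leak

Suppose $\lambda_*<\infty$, so that $\Lambda=O(1)$, $L\sim\log M$ and $n\eta\to0$. Individual agents now matter. For $k\ge1$, set

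$$\gamma_k=-v_{\mathcal N-k},\qquad \Gamma_k=E_0+\dots+E_{k-1},$$

so that $\gamma_k\to\Gamma_k$ by (C). Let $t_*\le\infty$ be the time at which $p_{\mathcal N-1}$ reaches one. Before $t_*$ we have $\sigma>\gamma_1$. Define

$$Y=\sum_{i\ge\mathcal N}p_i=1-m+\sum_{k=1}^{\mathcal N-1}(1-p_{\mathcal N-k}).\tag{14}$$

The next lemma keeps the denominator of (9) away from zero. It also holds when $\epsilon=0$.

**Lemma 5.4.** *For large $M$, $Y\ge e^{-2}/2$ between times $t_0$ and $t_*$.*

*Proof.* By (A) and (B), $Y(t_0)\ge Y(0)\to\infty$. Write $u=p_{\mathcal N-1}$. If $Y\le1/2$, then (14) gives $u+m-1\ge1/2$. Hence $u\ge1/2$ and $\dot u\ge u(u+m-1)\ge1/4$. So any interval before $t_*$ on which $Y\le1/2$ has length at most two. Finally, $\dot Y\ge-Y$, since $G(p_i,m)\ge-p_i$. ∎

Fix a large $A>\Gamma_1$ and consider the times at which $\gamma_1\le\sigma\le A\Lambda$. The estimates below are uniform over these times. By (8) and (11),

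$$Y=(n+1)c+(1+o(1))Lw.$$

Only terms with $\gamma_k<\sigma$ contribute to the last sum in (14), so $Y=O(1)$. Therefore

$$c=O(1/M),\qquad w=O(1/L),\qquad R=Y+o(1).\tag{15}$$

In particular $p_{\mathcal N-1}(t_A)\to0$, so $t_A<t_*$.

Next we identify $R$ on the range of $\sigma$ traversed between $t_A$ and $t_*$. By (7), $dw/d\sigma=1-m-2c$. With (15), this shows that the nonnegative function $1-m$ satisfies

$$\int(1-m)\,d\sigma\to0.$$

By (8) and (15), the term $1-p_{\mathcal N-k}$ is zero for $\sigma\le\gamma_k$ and is $1-o(1)$ for $\sigma\ge\gamma_k+L^{-1/2}$. Define $K(s)=k$ on $(\Gamma_k,\Gamma_{k+1}]$ for $k\ge1$, and $K(s)=1$ for $s\le\Gamma_1$. Then (14) and (15) give

$$\int|R-K(\sigma)|\,d\sigma\to0.$$

Both $R$ and $K$ are bounded away from zero, the former by Lemma 5.4. Also $nL(g-z^2)\to\lambda_*$, since $z=O(1/M)$. When integrating (9), we may therefore replace its right side by $-\lambda_*/K(\sigma)^2$, with total error $o(1)$.

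Let $\sigma_*$ and $X_*$ be the limits of $\sigma$ and $X$ as $t\uparrow t_*$. Integrate from $t_A$, use (13), and let $A\to\infty$ after $M\to\infty$. The result is

$$X_*=\lambda_*H(\sigma_*)+o(1),\qquad H(s)=\int_s^\infty\frac{du}{K(u)^2}.\tag{16}$$

The function $H$ is continuous and strictly decreasing to zero, and $H(\Gamma_k)=T_k$. Almost surely $\lambda_*T_k\ne1$ for all $k$, so there are two cases.

If $\lambda_*T_1<1$, then (16) and $\sigma_*\ge\gamma_1$ give $X_*<1$ for large $M$. Since $X\to1$ as $t\to\infty$, we must have $t_*<\infty$. Agent $\mathcal N-1$ is then a regular and agent $\mathcal N$ is not, so $J=1$.

If $\lambda_*T_1>1$, suppose that $t_*<\infty$ along a subsequence. Then $\sigma_*=\gamma_1+w/(1-c)\to\Gamma_1$, and (16) gives $X_*>1$, which is impossible. So for large $M$ we have $t_*=\infty$ and $X_*=1$. Hence $\sigma_\infty$ tends to the root of $\lambda_*H(s)=1$. This root lies in $(\Gamma_{j-1},\Gamma_j)$, where $j$ is the least index with $\lambda_*T_j<1$. By Lemma 5.2, the regulars are exactly the agents $1,\dots,\mathcal N-j$.

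In both cases, for all large $M$,

$$J=\min\{j\ge1:\lambda_*T_j<1\}.$$

This proves parts 1 and 2 and completes the proof of Theorem 4.2. ∎

*Proof of Corollary 4.3.* By the law of large numbers, $m(0)>0$ with probability tending to one. On this event, Theorem 4.1 shows that the limit almost surely has type $J$. The stability condition is automatic when $J=1$. When $\lambda_*>0$ it holds with probability tending to one, because $J/\lambda$ is tight and $\lambda=o(n\sqrt\epsilon)$.

In a state of type $j$, write $q=q_j\le j/n$. Then $N-\mathcal N+j$ is binomial with parameters $n+j$ and $q$. Its mean is $j-m$, where $m=f(q)\in(0,1)$. If $j\to\infty$ and $j=o(M)$, its variance is asymptotic to $j$, and the central limit theorem gives $\chi\to1/2$.

If $\lambda_*<\infty$ and $j$ is fixed, put $\theta=1-m$. Then

$$\theta=\frac{q^2+\eta}{q+\eta}\le q+\frac\eta q,\qquad q\ge\frac\theta M.$$

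Hence $\theta^2\le q+M\eta\to0$. The binomial therefore converges to a Poisson variable of mean $j-1$, and $\chi\to\pi(j-1)$. Since $J$ is tight in this case, the corollary follows. ∎

#### 5.4.6 Algorithm with No Leak

Let $\epsilon=0$, so that $c\equiv0$, and keep the notation $\gamma_1$, $t_*$, $\sigma_*$ and $Y$. If $t_*=\infty$, then $\sigma>\gamma_1>0$ and $w\to0$ force $Y\to0$, contrary to Lemma 5.4. So $t_*<\infty$.

At time $t_*$ we have $w=\sigma_*-\gamma_1$ and $e^{-2}/2\le Y\le1$. The values $\sigma_*$ are bounded in $M$. Otherwise $p_{\mathcal N}(t_*)$ and $p_{\mathcal N+1}(t_*)$ would both tend to one along a subsequence, contradicting $Y\le1$. Thus (11) gives $w(t_*)\asymp1/\log M$, and $\sigma_*\to\Gamma_1=E_0$.

After $t_*$, (14) reads

$$1-m=Y=w\sum_{i\ge\mathcal N}\frac1{v_i+\sigma}.$$

Since $dw/d\sigma=1-m$ and $p_{\mathcal N}=w/\sigma$,

$$\frac{d\log p_{\mathcal N}}{d\sigma}=\sum_{i>\mathcal N}\frac1{v_i+\sigma}.$$

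For fixed $M$ the right side is bounded, so $p_{\mathcal N}$ decreases to a positive limit $p_{\rm last}$. As $w\to0$, it follows that $\sigma_\infty=0$ and that $p_i\to0$ for $i>\mathcal N$. Integrating over $[0,\sigma_*]$ and using (11),

$$\log p_{\rm last}=\log\frac{w(t_*)}{\sigma_*}-(1+o(1))\,\sigma_*\log M=-(E_0+o(1))\log M.$$

This proves Theorem 4.4. ∎

## 6 Discussion and Conclusions

The comparison in [3] suggests that restricting information removes coordination failure. The results here measure how strict the restriction must be. In a large population with a random, undercrowded start and a small leak, crowded nights disappear exactly when $M\epsilon\log(1/\epsilon)\to0$. With $\epsilon=1/M$, the bar is crowded on half of all nights in the limit. The size of the fluctuations grows more gradually: above the threshold, the variance of attendance is about $(M-\mathcal N)\epsilon\log(1/\epsilon)$. The initial density affects none of these limits.

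The stepsize tends to zero before the population grows, and we have not determined how small $\mu$ must be in terms of $M$. For fixed $\mu$ the efficient equilibria are absorbing states of (1), so Proposition 5.1 describes an exponentially long period rather than all time. Some of the approximations improve only logarithmically in $M$, and the limit laws should not be read as numerical predictions for $M=100$. Theorem 4.1 does apply at that size: with sixty seats and a one percent leak, there are stable states with 56, 57, 58 and 59 regulars.

Natural extensions include agents who hear the attendance at different rates, and news that travels along a network. In both cases the agents no longer obey a common Riccati equation, so the reduction (8) would need a replacement.
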